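\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\Var}{Var}

\title[Constrained Sampling on Non-Convex Domains]{Constrained Sampling on Non-Convex Domains: Isoperimetry and Surface Area Suffice from a Warm Start}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study sampling from a Borel set $D\subset\bbR^d$ given by a membership oracle. If its ratio of surface area to volume is at most $S$ and its Cheeger constant is at least $\psi$, then a random walk with varying step size, given a warm start, reaches total variation distance $\varepsilon$ from the uniform law in an expected $O(S^2/(\psi^2\varepsilon))$ queries. The bound is independent of the dimension and needs no convexity, boundary smoothness or volume growth. It extends to Gibbs measures whose potential has a Lipschitz gradient that is bounded on $D$. At fixed accuracy, the quadratic dependence on $S/\psi$ is optimal up to logarithms. We give domains with $S/\psi=O(d^3)$ on which Gaussian Metropolis walks need exponentially many steps and penalization needs an exponentially large penalty. For compact sets with a Poincar\'e inequality on which penalization is accurate, we also prove a dimension-free warm-start bound that is polylogarithmic in $1/\varepsilon$.
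\end{abstract}

\maketitle

\section{Introduction}
The object of this work is the constrained Gibbs measure
\begin{equation}\label{gibbs}
\pi(dx)=p(x)\,dx,\qquad p(x)=Z^{-1}e^{-g(x)}\one_D(x),
\end{equation}
where $g:\bbR^d\to\bbR$ is a potential and $D\subset\bbR^d$ is a Borel set with $0<Z<\infty$. On a regular domain, $\pi$ is invariant for the reflected Langevin equation
\begin{equation}\label{rsde}
dX_t=-\nabla g(X_t)\,dt+\sqrt2\,dW_t+dK_t .
\end{equation}
For convex $D$, one can sample from $\pi$ by projecting the Euler scheme \cite{BEL}, or by passing to the penalized measures
\begin{equation}\label{penalized}
\pi^n(dx)\propto\exp\Big(-g(x)-\frac n2\dist^2(x,D)\Big)\,dx ,
\end{equation}
as in \cite{GHZ,MB}. Mane and Boukardagha \cite{MB} ask whether such methods extend to non-convex domains.

The diffusion \eqref{rsde} does not need convexity. If $\pi$ has Cheeger constant $\psi$, it relaxes in time $O(\psi^{-2})$. The question is what else an algorithm needs. Kannan, Lov\'asz and Simonovits \cite{KLS} treated convex bodies. Later work covers star-shaped bodies \cite{CDV} and smooth images of convex sets \cite{ABGM}, and Langevin schemes on non-convex domains are studied in \cite{Sato,PS}. The closest result is due to Vempala and Wibisono \cite{VW}. They ask whether isoperimetry suffices, and they sample the uniform law on a compact set, from a warm start, under a Poincar\'e inequality and a bound on the volume of all neighborhoods of the set.

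We show that, together with the Cheeger constant, it is enough to control the total variation $S$ of the density $p$. For $g=0$ this is the ratio of surface area to volume, which on a smooth domain is also the mean rate at which the reflection term in \eqref{rsde} acts in equilibrium. Surface area does not exclude passages of exponentially small width, so no single step size will do. Our \textbf{Multiscale Constrained Random Walk (MCRW)} carries a level $j\ge0$ and proposes
\[
X\longmapsto X+s_j\zeta,\qquad s_j=s_0B^{-j},
\]
where $\zeta$ is a Gaussian vector with a random variance. A point is accepted at a level $j\geq1$ only if two opposite probes at the next coarser scale both miss $D$.

Let $\nabla g$ be $L$-Lipschitz and bounded by $G$ on $D$, and let the initial law be at most $M\pi$. Our main result, Theorem \ref{main}, is that MCRW reaches total variation error $\varepsilon$ in an expected
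\[
O\Big(\frac{M^2\,(S^2+G^2+Ld)}{\psi^2\,\varepsilon}\Big)
\]
queries, with an absolute constant. For $g=0$ and fixed $M$ and $\varepsilon$, no algorithm improves the dependence on $S/\psi$ by more than logarithms (Theorem \ref{lower}).

We return to penalization, with $g=0$, in Section 5. If $D$ is compact and $\pi^n(D)$ is bounded below, then a Poincar\'e constant $C_P$ and a warm start give a sampler using $O(1+nC_P)$ queries, up to logarithms (Theorem \ref{pen}). Under volume growth this is quadratic in $d$. There are, however, domains with $S/\psi=O(d^3)$ on which $\pi^n(D)$ is exponentially small unless $n$ is exponentially large (Theorem \ref{branch}).

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. Arithmetic on real numbers and the generation of uniform and Gaussian variables have unit cost.

\section{A Reversible Multiscale Walk via Two-Sided Probes}
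Sections 2 and 3 use the following assumptions.
\begin{enumerate}
\item[(A1)] $g\in C^1(\bbR^d)$, $\nabla g$ is $L$-Lipschitz, and $|\nabla g|\le G$ on $D$.
\item[(A2)] The distributional gradient of $p$ is a measure of total mass $|\nabla p|(\bbR^d)\le S$.
\item[(A3)] There is $\psi>0$ such that, for every bounded $u\in C^1(\bbR^d)$,
\[
\inf_{z\in\bbR}\int|u-z|\,d\pi\le\frac1\psi\int|\nabla u|\,d\pi .
\]
\end{enumerate}
For $g=0$, (A2) says that the De Giorgi perimeter of $D$ is at most $S\Vol(D)$. Set
\[
\Lambda=S+G+\sqrt{Ld},\qquad \kappa=\frac\Lambda\psi,\qquad B=256,\qquad s_j=\frac{B^{-j}}{2B\Lambda}\quad(j\ge0).
\]
We have $\kappa\ge1$. Indeed, a one-dimensional marginal of $p$ has variation at most $S$, so it is bounded by $S/2$. Applying (A3) to smoothed indicators of a half-space of mass $1/2$ gives $\psi\le S$.

Let $\zeta=\sqrt T\,\xi$, where $\xi\sim\mathcal N(0,I_d)$ and $T$ is independent and uniform on $[1,2]$. Then $\bbE|\langle\zeta,e\rangle|\le1$ for each unit vector $e$. The random variance keeps Lemma \ref{accept} free of the dimension.

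\begin{defn}[Two-sided test]
A pair $(x,j)$ \emph{passes the test} if $x\in D$ and either $j=0$, or both points $x\pm s_{j-1}\zeta$ lie outside $D$ for a fresh copy of $\zeta$. We write $w_j(x)$ for the probability of passing.
\end{defn}

A half-space passes no test with $j\ge1$, so a flat wall does not trigger small steps. We handle the potential by Barker's acceptance probability $r(x,y)=(1+e^{g(y)-g(x)})^{-1}$, and we change levels as in simulated tempering \cite{MP}.

\begin{algorithm}[H]
\caption{Multiscale Constrained Random Walk (MCRW)}
\begin{algorithmic}[1]
\State \textbf{Input:} bound $\Lambda$, number of returns $N$, starting point $X\in D$
\State \textbf{Initialize:} $j=0$, $k=0$
\While{$k<N$}
\State With probability $1/2$ propose nothing. Otherwise choose uniformly among:
\Statex \hspace{4em} (walk) $y=X+s_j\zeta$ with a fresh $\zeta$, \ $i=j$, \ $\theta=r(X,y)$;
\Statex \hspace{4em} (refine) $y=X$, \ $i=j+1$, \ $\theta=1$;
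\Statex \hspace{4em} (coarsen, void if $j=0$) $y=X$, \ $i=j-1$, \ $\theta=1/B$.
\State If $(y,i)$ was proposed and passes the test, set $(X,j)=(y,i)$ with probability $\theta$.
\State If $j=0$, increase $k$ by one.
\EndWhile
\State \textbf{Output:} $X$
\end{algorithmic}
\end{algorithm}

One iteration uses at most three membership queries, one new value of $g$, and $O(d)$ other operations. Let $P$ be the transition kernel of $(X,j)$ on $\Omega=D\times\{0,1,\dots\}$. Its invariant measure magnifies level $j$ by $B^j$, which lets the walk cross passages of negligible volume. Surface area pays for this magnification. The estimate below is a dimension-free relative of Gustin's boxing inequality \cite{Gustin}.

\begin{thm}\label{mass}
Under (A1) and (A2), $P$ is reversible for the measure
\[
\mu(dx,\{j\})=B^jw_j(x)\,\pi(dx).
\]
This measure equals $\pi$ on level $0$, and $\mu(\Omega)\le2$.
\end{thm}

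\begin{proof}
Let $k_j$ be the density of $s_j\zeta$. The flux from $(x,j)$ to $(y,j)$ has density
\[
\tfrac16B^jw_j(x)w_j(y)\,p(x)r(x,y)\,k_j(y-x),
\]
which is symmetric in $x,y\in D$. The flux between $(x,j-1)$ and $(x,j)$ has density $\frac16B^{j-1}w_{j-1}(x)w_j(x)p(x)$ in both directions. This proves reversibility, and $w_0=\one_D$.

Fix $v\ne0$. By the slicing theorem \cite[Section 3.11]{AFP}, for almost every $y\in v^\perp$ the function $q(t)=p(y+tv)$ has finite essential variation $V_y$, and
\[
|v|\int_{v^\perp}V_y\,dy=\int|\langle v,\nu\rangle|\,d|\nabla p|,
\]
where $\nabla p=\nu\,|\nabla p|$ and $|\nu|=1$. Since $g\in C^1$, the indicator of $\{q>0\}$ has locally bounded variation. Up to a null set, $\{q>0\}$ is therefore a locally finite union of open intervals $I$ with disjoint closures. Each bounded $I$ contributes at least $2\operatorname{ess\,sup}_Iq$ to $V_y$.

For almost every $t\in I$, the condition $q(t\pm s_{j-1})=0$ forces $|I|\le2s_{j-1}$. The sum of $1/s_{j-1}$ over such $j$ is at most $4/|I|$. Hence
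\[
\int q(t)\sum_{j\ge1}\frac{\one\{q(t\pm s_{j-1})=0\}}{s_{j-1}}\,dt
\le4\sum_{I\text{ bounded}}\operatorname*{ess\,sup}_Iq\le2V_y .
\]
Integrating over $y$ and averaging over $v=\zeta$ gives $\sum_{j\ge1}s_{j-1}^{-1}\int w_j\,d\pi\le2S$. As $B^j=Bs_0/s_{j-1}$, the levels $j\ge1$ have total mass at most $2Bs_0S\le1$.
\end{proof}

We next identify the scales at which the walk moves freely. Define the local density of $D$ and the acceptance probability of a walk step by
\[
\ell_j(x)=\bbP(x'\in D),\qquad a_j(x)=\bbE\big[r(x,x')w_j(x')\big],\qquad x'=x+s_j\zeta,
\]
and put $\ell_{-1}=0$. Differentiating the Gaussian density gives, for bounded Borel $F$,
\begin{equation}\label{grad}
\nabla\,\bbE F(x+s_j\zeta)=\bbE\Big[\frac{\xi}{s_j\sqrt T}\,F(x+s_j\zeta)\Big].
\end{equation}
Pairing with unit vectors shows that $|\nabla\ell_j|\le1/s_j$.

\begin{lem}\label{accept}
Assume (A1), and let $x\in D$ satisfy $\ell_{j-1}(x)\le1/4$. Then $w_j(x)\ge1/2$. If also $\ell_j(x)\ge1/8$, then $a_j(x)\ge1/64$.
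\end{lem}

\begin{proof}
A union bound gives $w_j\ge\one_D(1-2\ell_{j-1})$, which proves the first claim. For the second, we begin with
\begin{equation}\label{stable}
\bbE|\ell_{j-1}(x')-\ell_{j-1}(x)|\le2/B .
\end{equation}
This is trivial for $j=0$. Otherwise condition on the variance $t=s_j^2T$ of the step. By the Gaussian Poincar\'e inequality, $\ell_{j-1}(x')$ has standard deviation at most $\sqrt t/s_{j-1}\le\sqrt2/B$. Its mean is $\bbP(x+\sqrt{t+U}\,\xi\in D)$, with $U$ uniform on $[s_{j-1}^2,2s_{j-1}^2]$. The laws of $U$ and $t+U$ are within total variation distance $t/s_{j-1}^2\le2/B^2$, so this mean is within $2/B^2$ of $\ell_{j-1}(x)$. This proves \eqref{stable}, and hence
\[
\bbE w_j(x')\ge(1-2\ell_{j-1}(x))\,\ell_j(x)-\frac4B\ge\frac1{16}-\frac4B .
\]
By (A1), $\bbE|g(x')-g(x)|\le s_0G+Ls_0^2d\le1/B$. Since $|r(x,x')-\frac12|\le\frac14|g(x')-g(x)|$, we get $a_j(x)\ge\frac1{32}-\frac9{4B}\ge\frac1{64}$.
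\end{proof}

\section{Convergence to the Gibbs Measure in Total Variation Distance}
We now transfer the isoperimetry of $\pi$ to the walk. For a bounded Borel function $f$ on $\Omega$, write $f_j=f(\cdot,j)$, extended by zero outside $D$, and
\[
H_j(x)=\bbE\big[r(x,x')w_j(x')\,(f_j(x')-f_j(x))^2\big],\qquad x'=x+s_j\zeta .
\]
By the fluxes computed above, the Dirichlet form $\cE(f)=\langle f,(I-P)f\rangle_\mu$ is
\begin{equation}\label{form}
\cE(f)=\frac1{12}\sum_{j\ge0}B^j\int w_jH_j\,d\pi+\frac16\sum_{j\ge1}B^{j-1}\int w_{j-1}w_j\,(f_j-f_{j-1})^2\,d\pi .
\end{equation}
Controlling a gradient by Gaussian smoothing is classical \cite{Ledoux}. Here the scale of the smoothing must depend on the point. We choose it by a stopping rule of Calder\'on--Zygmund type: descend through the scales until $D$ first has substantial local density.

\begin{thm}\label{cheeger}
Under (A1)--(A3), every bounded Borel function $f$ on $\Omega$ satisfies
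\[
\int\big|f_0-\pi(f_0)\big|\,d\pi\le C\kappa\sqrt{\cE(f)} .
\]
\end{thm}

\begin{proof}
Put $f_{-1}=f_0$ and define
\[
A_j=\{x\in D:\ \ell_k(x)<1/4\text{ for all }k<j\},\qquad
e_j=\one_{A_j}\big(\sqrt{H_j}+|f_j-f_{j-1}|\big).
\]
On $A_j$ we have $w_k\ge1/2$ for $0\le k\le j$, by Lemma \ref{accept}. Theorem \ref{mass} and \eqref{form} then give $\sum_jB^j\pi(A_j)\le4$ and $\sum_jB^j\int e_j^2\,d\pi\le C\cE(f)$. Using Cauchy--Schwarz for the first assertion, we conclude that
\begin{equation}\label{sum}
\sum_{j\ge0}B^j\int e_j\,d\pi\le C\sqrt{\cE(f)},\qquad\lim_{J\to\infty}B^J\pi(A_J)=0 .
\end{equation}

\emph{Smoothing at one scale.} The function $a_j$ is either identically zero or positive on all of $\bbR^d$. In the first case let $u_j=0$. In the second let
\[
u_j(x)=\frac{\bbE[r(x,x')w_j(x')f_j(x')]}{a_j(x)} .
\]
Then $u_j$ is bounded and $C^1$ on $\bbR^d$. We claim that
\begin{equation}\label{onescale}
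|u_j-f_j|\le8e_j,\qquad|\nabla u_j|\le128\,e_j/s_j\qquad\text{on }A_j\cap\{\ell_j\ge1/8\}.
\end{equation}
On this set $a_j\ge1/64$, and the first bound follows from $|u_j-f_j|^2\le H_j/a_j$. For the second, \eqref{grad} and $\nabla_xr=r(1-r)\nabla g(x)$ give
\[
a_j\nabla u_j=\bbE\Big[\Big(\frac{\xi}{s_j\sqrt T}+(1-r)\nabla g(x)\Big)\,r\,w_j(x')\big(f_j(x')-u_j(x)\big)\Big].
\]
Pair this with a unit vector and apply Cauchy--Schwarz. Since $rw_j\le1$ and $G\le1/s_j$,
\[
a_j|\nabla u_j|\le\frac2{s_j}\,\bbE\big[r\,w_j(x')(f_j(x')-u_j(x))^2\big]^{1/2}\le\frac2{s_j}\sqrt{H_j}.
\]
The last step holds because $u_j(x)$ is the weighted mean of $f_j(x')$. This proves \eqref{onescale}.

\emph{Gluing the scales.} Take a $C^1$ function $\chi:[0,1]\to[0,1]$ with $\chi=0$ on $[0,1/8]$, $\chi=1$ on $[1/4,1]$ and $|\chi'|\le16$. Let $\chi_j=\chi(\ell_j)$, so that $|\nabla\chi_j|\le16/s_j$. Fix $J$ and define bounded $C^1$ functions on $\bbR^d$ by
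\[
U_J=0,\qquad U_j=\chi_ju_j+(1-\chi_j)U_{j+1}\quad(0\le j<J).
\]
Set $R_j=8e_j+9\sum_{k=j+1}^Je_k+\|f\|_\infty\one_{A_J}$. We show by downward induction that
\begin{equation}\label{glue}
|U_j-f_j|\le R_j\quad\text{on }A_j .
\end{equation}
This is clear for $j=J$. Let $j<J$ and $x\in A_j$. If $\chi_j(x)>0$, then $|u_j-f_j|\le8e_j\le R_j$ at $x$, by \eqref{onescale}. If $\chi_j(x)<1$, then $x\in A_{j+1}$ and
\begin{equation}\label{next}
|U_{j+1}-f_j|\le e_{j+1}+R_{j+1}=R_j-8e_j .
\end{equation}
Taking the convex combination proves \eqref{glue}.

Differentiating the recursion gives
\[
\nabla U_0=\sum_{j<J}\Big(\prod_{k<j}(1-\chi_k)\Big)\Big(\chi_j\nabla u_j+(u_j-U_{j+1})\nabla\chi_j\Big).
\]
At $x\in D$, the $j$th product vanishes unless $x\in A_j$, and there \eqref{onescale} bounds $\chi_j\nabla u_j$. If in addition $\nabla\chi_j(x)\ne0$, then $1/8<\ell_j(x)<1/4$ and $x\in A_{j+1}$. So both \eqref{onescale} and \eqref{next} apply, and $|u_j-U_{j+1}|\le R_j$. Therefore, on $D$,
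\[
|U_0-f_0|+s_0|\nabla U_0|\le C\sum_{j\le J}B^jR_j\le C\sum_{k\ge0}B^ke_k+C\|f\|_\infty B^J\one_{A_J}.
\]
Apply (A3) to $U_0$, let $J\to\infty$, and use \eqref{sum}:
\[
\inf_z\int|f_0-z|\,d\pi\le C\Big(1+\frac1{\psi s_0}\Big)\sqrt{\cE(f)}\le C\kappa\sqrt{\cE(f)} .
\]
Replacing the best constant $z$ by $\pi(f_0)$ costs a factor of at most $2$.
\end{proof}

Theorem \ref{cheeger} controls $f$ only on level $0$, and the deeper levels may contain traps. For this reason MCRW counts returns to level $0$. Let $\tau\ge1$ be the first return time, and let $Q(x,\cdot)$ be the law of the position at time $\tau$ when the walk starts from $(x,0)$.

\begin{cor}\label{trace}
Under (A1)--(A3), $\int\bbE_{(x,0)}[\tau]\,\pi(dx)\le2$. The kernel $Q$ is reversible for $\pi$ and positive semidefinite on $L^2(\pi)$. With $K=C\kappa^2$, every bounded Borel $\rho$ satisfies
\[
\|\rho-\pi(\rho)\|_{L^1(\pi)}^2\le K\,\langle\rho,(I-Q)\rho\rangle_\pi .
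\]
\end{cor}

\begin{proof}
Let $\sigma\ge0$ be the first time at level $0$, and let $\bbP_\mu$ be the path measure with initial measure $\mu$. Time reversal gives $\bbP_\mu(\sigma=0,\ \tau>k)=\bbP_\mu(\sigma=k)$. Summing over $k\ge0$ bounds the mean return time by $\mu(\Omega)\le2$. Reversing excursions shows that $Q$ is reversible. It is positive semidefinite because it holds with probability at least $1/2$.

Define $f$ on $\Omega$ as the expectation of $\rho(X_\sigma)\one_{\{\sigma<\infty\}}$ from each starting state. Then $Pf=f$ off level $0$, while $f=\rho$ and $Pf=Q\rho$ almost everywhere on level $0$. So $\cE(f)=\langle\rho,(I-Q)\rho\rangle_\pi$, and Theorem \ref{cheeger} applies.
\end{proof}

\begin{defn}[Warm start]
A probability measure $\nu$ is \emph{$M$-warm} if $\nu\le M\pi$. Its total variation distance from $\pi$ is $\|\nu-\pi\|_{TV}=\frac12\int|d\nu/d\pi-1|\,d\pi$.
\end{defn}

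\begin{thm}\label{main}
Assume (A1)--(A3), and start MCRW from one sample of an $M$-warm law. The law $\nu_N$ of its output satisfies
\[
\|\nu_N-\pi\|_{TV}\le\frac{CM\kappa^2}{N},
\]
and the expected number of iterations is at most $2MN$. In particular, error $\varepsilon\in(0,1)$ is reached with an expected number of membership queries and evaluations of $g$ that is at most
\[
\frac{CM^2\,(S^2+G^2+Ld)}{\psi^2\,\varepsilon}.
\]
\end{thm}

\begin{proof}
Let $\rho_k=Q^k\rho_0$ be the density with respect to $\pi$ after $k$ returns. Then $0\le\rho_k\le M$. By Corollary \ref{trace}, each excursion therefore has mean length at most $2M$.

Put $\delta_k=\|\rho_k-1\|_{L^1(\pi)}$ and $V_k=\|\rho_k-1\|_{L^2(\pi)}^2$. The sequence $\delta_k$ is non-increasing, and $V_k\le M\delta_k$. Since $0\le Q\le I$,
\begin{equation}\label{decay}
V_k-V_{k+1}=\langle\rho_k,(I-Q^2)\rho_k\rangle_\pi\ge\langle\rho_k,(I-Q)\rho_k\rangle_\pi\ge\delta_k^2/K .
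\end{equation}
Thus $V_k-V_{k+1}\ge V_k^2/(KM^2)$. As in the theory of weak Poincar\'e inequalities \cite{RW}, $1/V_k$ grows by at least $1/(KM^2)$ at each step, so $V_k\le KM^2/k$. Summing \eqref{decay} from $k$ to $2k-1$ now gives $k\delta_{2k}^2/K\le KM^2/k$, that is, $\delta_{2k}\le KM/k$. Odd $N$ follow by monotonicity.
\end{proof}

\begin{rem}
Let $g=0$, and let $D$ be a convex body containing a ball of radius $r_0$. Then one may take $S=d/r_0$. For fixed $M$ and $\varepsilon$, Theorem \ref{main} gives $O(d^2/(r_0\psi)^2)$ queries, which is the order of the ball walk bound in \cite{KLS}. Convexity is thus needed for that order only to estimate $S$ and $\psi$.
\end{rem}

\section{Optimality of the Query Bound}
To match Theorem \ref{main} from below, we embed a graph in which an explorer cannot tell forward from backward. The idea of hiding a locally tree-like graph behind random labels comes from the glued-trees lower bound of Childs et al.\ \cite{Childs}.

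\begin{thm}\label{lower}
For every sufficiently large $\kappa$ there are a dimension $d=O(\log\kappa)$, numbers $S,\psi$ with $S/\psi\le\kappa$, and a family of compact sets $D\subset\bbR^d$ with the following properties. Each set satisfies (A2) and (A3) with $g=0$ and comes with a $480$-warm law. Suppose that an algorithm receives one sample of this law, accesses $D$ by membership queries, and has total variation error at most $1/2000$ on every set of the family. Then, on some set of the family, its expected number of queries is at least $c\kappa^2/\log^4\kappa$.
\end{thm}

\begin{proof}
\emph{The graph.} Let $R$ be a large multiple of $4$. The vertex set $\mathcal V=\mathbb Z_R\times\{1,\dots,R^5\}$ consists of $R$ cyclically ordered layers. Choose independent permutations $\sigma_1,\sigma_2,\sigma_3$ of $\mathcal V$, uniformly subject to $\sigma_1$ sending each layer to the next and $\sigma_2,\sigma_3$ preserving each layer. Join each $a$ to $\sigma_i^{\pm1}(a)$, obtaining a $6$-regular multigraph.

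By Friedman's theorem \cite{Friedman}, the $4$-regular graph on layer $0$ has second adjacency eigenvalue at most $3.5$ with probability $1-o(1)$. Call such an outcome \emph{good}. Layer $0$ then has edge expansion at least $1/4$. Every vertex is joined to layer $0$ by fewer than $R$ steps of $\sigma_1^{-1}$. These paths use each edge, and end at each vertex of layer $0$, at most $R$ times. So for a good outcome and every $F:\mathcal V\to\bbR$,
\begin{equation}\label{graph}
\inf_z\sum_a|F(a)-z|\le CR\sum_{a\sim b}|F(a)-F(b)| .
\end{equation}

Let $m=\lceil72\log R\rceil$. A greedy choice gives a code in $\{0,1\}^m$ with minimum Hamming distance at least $m/4$ and at least $e^{m/8}\ge R^9$ words. Label $\mathcal V$ by a uniformly random injection into this code, and identify vertices with their labels. A \emph{graph query} takes a word and returns its sorted list of neighbors, or reports that it is not a label.

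\emph{The domain.} Put $d=2m$. For each ordered pair $(a,b)$ of adjacent vertices, take the path in $\{0,1\}^d$ from $(a,a)$ to $(a,b)$ to $(b,b)$ that flips the differing bits from left to right. Give each point $\omega$ of the path the cube $2\omega+[0,1]^d$, and each step $\omega\omega'$ the connecting cube $\omega+\omega'+[0,1]^d$. This is a chain of at most $4m+1$ unit cubes, consecutive ones sharing a face. Let $D$ be the union of all chains.

Each cube belongs to at most $12$ chains, $\Vol(D)\le30m|\mathcal V|$, and (A2) holds with $S=2d$. A membership query concerns at most one point $\omega$ or one step $\omega\omega'$. It can therefore be answered by two graph queries, one for each half of $\omega$.

For $u\in C^1$, let $u_\square$ denote its mean on a unit cube $\square$. Integration along coordinate lines gives
\[
\int_\square|u-u_\square|\le\sqrt d\int_\square|\nabla u|,\qquad|u_\square-u_{\square'}|\le\int_{\square\cup\square'}|\nabla u|
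\]
when $\square$ and $\square'$ share a face. Let $F(a)$ be the mean of $u$ on the cube of $(a,a)$. Summing along the chains gives
\[
\sum_{a\sim b}|F(a)-F(b)|\le C\int_D|\nabla u|,\qquad
\int_D|u-z|\le Cd\int_D|\nabla u|+Cd\sum_a|F(a)-z| .
\]
By \eqref{graph}, good outcomes satisfy (A3) with $\psi=c/(dR)$. They form our family. Since $S/\psi\le CR\log^2R$, we may take $R$ of order $\kappa/\log^2\kappa$.

For a vertex $a$, let $b$ be its lexicographically first neighbor other than $a$. Let $E_a$ be the union of the open connecting cubes between $(a,a)$ and $(a,b)$. Then $\Vol(E_a)\ge m/4$, and the first $m$ coordinates of any point of $E_a$ determine $a$. For the warm start, choose $a$ uniformly from the layers in $[0,R/4)$, and then a uniform point of $E_a$. This law has Lebesgue density at most $16/(m|\mathcal V|)$, so it is $480$-warm. Call the layers in $[R/2,3R/4)$ \emph{far}. The sets $E_a$ with $a$ far have total $\pi$-measure at least $1/480$.

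\emph{Reduction to graph queries.} Suppose that the sampler makes at most $q_0$ queries in expectation on each good instance. Stop it after $2000q_0$ queries. By Markov's inequality, we get a procedure that starts from a uniform vertex in the layers $[0,R/4)$, makes $q\le4000q_0+2$ graph queries, and names a far vertex with probability at least
\[
(1-o(1))\Big(\frac1{480}-\frac2{2000}\Big)\ge\frac1{1000}.
\]
Here the named word is counted as a query. We may assume that $q\le R^2$.

Reveal the permutations and labels only as the queries require. The probability that a newly revealed edge ever leads to a vertex already seen is $O(q^2/R^5)$. The probability that a queried word not previously supplied ever turns out to be a label is $O(q|\mathcal V|/R^9)$. Both are $O(1/R)$. Outside these events, the experiment can be coupled with one on the Cayley tree of the free group on $\sigma_1,\sigma_2,\sigma_3$, in which new vertices receive fresh random labels and all guesses fail.

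In the tree experiment, condition on the procedure's randomness and on all answers. The lists are sorted and the fresh labels are exchangeable. So the generators on the new edges at the queried vertices are assigned by independent uniform bijections. The path from the start to the named vertex therefore spells a uniform reduced word, of some given length at most $q$. Let $\eta_i\in\{-1,0,1\}$ be the change of layer caused by its $i$th letter. Given the first $i$ letters, the mean of $\eta_{i+1}$ is $-\eta_i/5$. Hence
\[
\bbE\Big(\sum_i\eta_i\Big)^2\le q\Big(1+2\sum_{k\ge1}5^{-k}\Big)=\frac{3q}2 .
\]
Reaching a far layer requires $|\sum_i\eta_i|\ge R/4$. By Chebyshev's inequality, $1/1000\le24q/R^2+O(1/R)$. Thus $q_0\ge cR^2$.
\end{proof}

\begin{rem}
After rescaling, these sets satisfy (A3) with $\psi=1$ and require $e^{cd}$ queries. So isoperimetry alone does not give a polynomial-time sampler, even from a warm start.
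\end{rem}

\section{Penalization on Non-Convex Domains}
In this section $g=0$ and $D$ is compact with positive volume. The experiments in \cite{MB} measure the \emph{accuracy} of penalization by the fraction of samples that fall in $D$. For the measure \eqref{penalized}, this is $\pi^n(D)$. We show that it controls the cost of sampling without any convexity, and then that it can be very small on domains covered by Theorem \ref{main}.

\subsection{Logarithmic Dependence on the Error via Penalization}
We use the In-and-Out algorithm of Kook, Vempala and Zhang \cite{KVZ}, a form of the proximal sampler \cite{LST,CCSW}. From $X\in D$, one iteration draws $Y\sim\mathcal N(X,hI_d)$, and then draws from $\mathcal N(Y,hI_d)$ until it obtains a point of $D$. The run is aborted if the number of trials in one iteration exceeds a cap. The step from $X$ to $Y$ has length about $\sqrt{hd}$. The next lemma shows that $Y$ nevertheless stays within about $\sqrt h$ of $D$.

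\begin{lem}\label{tail}
Suppose that $\pi^n(D)\ge1/\alpha$ and $h\le1/n$. If $X\sim\pi$ and $Y\sim\mathcal N(X,hI_d)$, then
\[
\bbP\big(\dist(Y,D)>b\big)\le\sqrt\alpha\,e^{-b^2/(4h)}\qquad\text{for all }b>0 .
\]
\end{lem}

\begin{proof}
Let $v_t(y)=\bbP(y+\sqrt t\,\xi\in D)$, so that $Y$ has density $v_h/\Vol(D)$. Write $\varrho=\dist(\cdot,D)$. We use the integrated maximum principle for the heat equation \cite{Grigoryan}. For $k\ge1$, the function $\phi=\min(\varrho,k)^2/(t+1/k)$ satisfies $\partial_t\phi+\frac14|\nabla\phi|^2\le0$. Hence
\[
\frac d{dt}\int v_t^2e^\phi=\int\big(-|\nabla v_t|^2-v_t\langle\nabla v_t,\nabla\phi\rangle+v_t^2\,\partial_t\phi\big)e^\phi\le0 .
\]
Integrating over $t\in(0,h]$ and letting $k\to\infty$ gives $\int v_h^2e^{\varrho^2/h}\le\Vol(D)$. Also,
\[
\int_{\{\varrho>b\}}e^{-\varrho^2/h}\le e^{-b^2/(2h)}\int e^{-n\varrho^2/2}\le e^{-b^2/(2h)}\alpha\Vol(D).
\]
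The claim follows by Cauchy--Schwarz.
\end{proof}

\begin{thm}\label{pen}
Suppose that $\Var_\pi(u)\le C_P\int|\nabla u|^2d\pi$ for all bounded $u\in C^1(\bbR^d)$, and that $\pi^n(D)\ge1/\alpha$ for some $n>0$. Let $0<\varepsilon\le1/2$. From an $M$-warm start, In-and-Out with suitable parameters reaches total variation error $\varepsilon$ with an expected number of membership queries at most
\[
CM\alpha\,(1+nC_P)\log^2\frac{M\alpha(1+nC_P)}\varepsilon .
\]
\end{thm}

\begin{proof}
Let $\lambda=C_0\log(M\alpha(1+nC_P)/\varepsilon)$ with a large absolute constant $C_0$. Take $h=1/(4n\lambda)$, the cap $N=\lceil e^\lambda\rceil$, and $k=\lceil(1+C_P/h)\log(M/\varepsilon)\rceil$ iterations.

First consider the chain without a cap. Its contraction is known \cite{CCSW,KVZ}, and we include the short argument. Let $X\sim\pi$. For bounded $F$, put $u(x)=\bbE[F(Y)\mid X=x]$. As in \eqref{grad}, $|\nabla u(x)|^2\le\Var(F(Y)\mid X=x)/h$. Therefore
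\[
\Var_\pi(u)\le\frac{C_P}h\big(\Var F(Y)-\Var_\pi(u)\big).
\]
So the operator $A:F\mapsto u$ has squared norm at most $C_P/(C_P+h)$ on centered functions. The transition operator is $AA^*$. After $k$ iterations the total variation error is thus at most $\varepsilon/2$, and every iterate is $M$-warm.

Given $Y=y$, a trial succeeds with probability $v_h(y)$. The set $D'=\{\varrho\le n^{-1/2}\}$ has volume at most $\sqrt e\,\alpha\Vol(D)$. In equilibrium, Lemma \ref{tail} gives $\bbP(Y\notin D')\le\sqrt\alpha\,e^{-\lambda}$. Hence the expected number of trials in a capped iteration is at most
\[
M\Big(\frac{\Vol(D')}{\Vol(D)}+N\sqrt\alpha\,e^{-\lambda}\Big)\le4M\alpha .
\]
Since $v(1-v)^N\le1/N$ on $[0,1]$, an iteration aborts with probability at most
\[
M\Big(\frac{\Vol(D')}{N\Vol(D)}+\sqrt\alpha\,e^{-\lambda}\Big)\le3M\alpha e^{-\lambda}.
\]
Finally, $k\le C\lambda^2(1+nC_P)$. For large $C_0$, the run therefore aborts with probability at most $\varepsilon/2$, and the query bound follows.
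\end{proof}

\begin{rem}
Suppose that $D$ satisfies the volume growth condition of \cite{VW}, namely $\Vol\{\varrho\le t\}\le\alpha_0(1+\beta t)^d\Vol(D)$ for all $t>0$. For $n=\beta^2d^2$,
\[
\frac1{\pi^n(D)}\le\alpha_0\int_0^\infty te^{t-t^2/2}\,dt\le5\alpha_0 .
\]
Up to logarithms, Theorem \ref{pen} then gives $O(M\alpha_0(1+\beta^2d^2C_P))$ queries. This is the quadratic dependence on $d$ known for convex bodies \cite{KVZ}. The analysis in \cite{VW}, which also covers R\'enyi divergences, gives a cubic dependence.
\end{rem}

\subsection{A Branching Domain and Further Work}
Our example consists of two trees of pipes joined at their leaves. Its shape resembles the branching microstructures of Kohn and M\"uller \cite{KM}. The total cross-section is constant, so there is no bottleneck in the sense of (A3). The pipes, however, become exponentially thin.

\begin{thm}\label{branch}
For each $d\ge2$ there is a compact set $D\subset\bbR^d$, symmetric about $\{x_1=0\}$, with the following properties.
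\begin{enumerate}
\item[(i)] (A2) and (A3) hold with $S/\psi\le Cd^3$.
\item[(ii)] $\pi^n(D)\le7\cdot4^{1-d}$ whenever $n\le4^d/d$.
\item[(iii)] Start from the $2$-warm uniform law on $D\cap\{x_1>0\}$. Propose $x\mapsto x+s\xi$ and accept when the proposal lies in $D$, using any sequence of step sizes $s$ chosen independently of the walk. After $N$ steps, the total variation error is at least $\frac12-8Ne^{-d/2}$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $b=1/(6\sqrt d)$. For $y\in[0,b)$ and $0\le k\le d$, set
\[
\phi_k(y)=y+(1-b)\,2^{-k}\lfloor2^ky/b\rfloor .
\]
Define $\Phi_t=\phi_k$ when $|t|=2^{-k}$, and interpolate linearly in $t$. Keep $\Phi_t$ constant in $t$ for $|t|\le2^{-d}$ and for $1\le|t|\le2$. Each $\Phi_t$ is the identity plus a non-decreasing step function, so it is injective and preserves length. Also $|\partial_t\Phi_t|\le1$. Put $I_t=\Phi_t([0,b))$, and let $D$ be the closure of
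\[
\{(t,z):\ |t|\le2,\ z\in I_t^{d-1}\}.
\]
Then $\Vol(D)=4b^{d-1}$. For $0\le k\le d$, the set $I_t$ fills a fraction $b$ of every dyadic subinterval of $[0,1)$ of length $2^{-k}$, provided that $k=0$ or $|t|\le2^{-k}$.

(i) The breakpoints in $t$ cut $D$ into $2d+3$ slabs, whose cross-sections match. Each slab is a union of slanted prisms over cubes, and their height is at most $2/b$ times the side of the cubes. So each slab has lateral area at most $Cd\,b^{d-2}$, and we may take $S=Cd^{5/2}$.

The map $(t,y)\mapsto(t,\Phi_t(y_1),\dots,\Phi_t(y_{d-1}))$ preserves volume and has speed at most $\sqrt d$ in $t$. Integrating along these curves compares $u$ on $D$ with $u$ on the end box $E=[1,2]\times[0,b]^{d-1}$. For every constant $z$,
\[
\int_D|u-z|\le4\sqrt d\int_D|\nabla u|+4\int_E|u-z| .
\]
If $z$ is the mean of $u$ on $E$, the last integral is at most $\sqrt d\int_E|\nabla u|$. So (A3) holds with $\psi=1/(8\sqrt d)$.

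(ii) Every point of $[-2^{-d},2^{-d}]\times[0,1]^{d-1}$ is within $\sqrt d\,2^{-d}$ of $D$. For $n\le4^d/d$, the normalizing constant of $\pi^n$ is thus at least $e^{-1/2}2^{1-d}$. Hence $\pi^n(D)\le4\sqrt e\,(2b)^{d-1}\le7\cdot4^{1-d}$.

(iii) We bound the probability that a step from equilibrium is accepted and changes the sign of $x_1$. If $s\le2^{-d}$, it is at most $\bbP(|X_1|\le s|\xi_1|)\le2^{-d}$.

Let $s>2^{-d}$. Outside an event of probability $2e^{-d/2}$, a change of sign forces the proposed first coordinate $t$ to satisfy $|t|\le s\sqrt d$. For such $t$, the set $I_t$ fills a fraction $b$ of the dyadic intervals of some length $2^{-k}\le2s\sqrt d$. The density of $\mathcal N(0,s^2)$ has variation at most $1/s$. So, given $X$ and $t$, the other $d-1$ coordinates land in $I_t$ independently, each with probability at most $b(1+2^{-k}/s)\le1/2$.

In both cases the crossing probability is at most $2e^{-d/2}+2^{1-d}\le4e^{-d/2}$. All iterates are $2$-warm. So after $N$ steps the set $\{x_1<0\}$, which has $\pi$-measure $1/2$, has probability at most $8Ne^{-d/2}$.
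\end{proof}

On this domain, MCRW reaches error $\varepsilon$ from the same start in an expected $O(d^6/\varepsilon)$ queries. The question of \cite{MB} thus has a two-part answer for uniform targets. An accurate polynomial penalty, together with a polynomial Poincar\'e constant, guarantees efficient warm-start sampling on any compact set. But there are domains that admit no such penalty and can still be sampled efficiently, because their surface area and Cheeger constant are polynomially related.

Several questions remain. Theorem \ref{lower} concerns fixed $M$ and $\varepsilon$, and we do not know the optimal dependence on these two parameters. We also do not know whether Theorem \ref{main} has a polynomial analogue with the Poincar\'e constant in place of $\psi$. Finally, the constants in MCRW were chosen to keep the proofs short, and a practical version would need a much smaller ratio $B$ between scales.

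\end{document}
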